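\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{In large electorates, symmetric regret-free voting rules sometimes elect a Condorcet loser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what regret-free truth-telling forces on a voting rule with $n$ agents and $m\geq 3$ alternatives when no functional form is assumed. Suppose the rule breaks the ties of an anonymous and neutral correspondence by a fixed order. We prove that an alternative is among the winners whenever each of its rivals is ranked last by at least $n/m+(m-1)!$ agents, whatever the rest of the ballots say. Hence, for fixed $m$ and large $n$, the rule sometimes elects a Condorcet loser, and sometimes an alternative that every agent ranks second to last. Asymptotically, no such rule guarantees a larger share of the maximal Borda score than negative plurality. Related results hold when a fixed agent breaks ties and for anonymous, approximately neutral rules. Small minorities need not hold a veto, however. For $n\geq5$ we construct an efficient and anonymous regret-free truth-telling rule that obeys every group of more than $2n/3$ agents casting identical ballots, and this quota is optimal. Finally, a regret-free truth-telling rule that always elects some agent's favorite is dictatorial.
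\end{abstract}

\section{Introduction}

With three or more alternatives, every onto and non-dictatorial voting rule can be manipulated \citep{gibbard,satterthwaite}. A successful manipulation may require knowledge of the other ballots, though, and a voter may learn nothing except who won. Regret-free truth-telling \citep{fernandez} is an incentive requirement suited to this situation. It asks that a sincere agent who sees the outcome can never point to another report that might have helped her and could not have hurt her.

\citet{abf} brought this requirement to voting and showed that it admits non-dictatorial rules. They examined three families: maxmin, scoring, and Condorcet consistent rules. When agents are many, the rules that they find to be regret-free truth-telling are maxmin and negative plurality. These two share a serious defect. If every alternative other than $x$ collects enough last places, they elect $x$, even when no agent ranks $x$ above second to last. Is this a feature of the families examined, which a better design could avoid, or is it the price of avoiding regret?

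Our main result is that, in large electorates that treat agents and alternatives symmetrically, the defect cannot be avoided. Take any anonymous and neutral correspondence for $n$ agents and $m\geq3$ alternatives, and break its ties by a fixed order. If the resulting rule is regret-free truth-telling, then $x$ is among the winners whenever each rival of $x$ is ranked last by at least $n/m+(m-1)!$ agents (Theorem \ref{main}). The term $n/m$ is optimal. We assume neither efficiency nor monotonicity, and no relation between electorates of different sizes. Versions of the theorem cover rules in which a fixed agent breaks ties, and anonymous rules that are neutral up to a bounded number of ballots.

Two consequences follow for all these rules when $m$ is fixed and $n$ is large. First, each of them sometimes elects a Condorcet loser. Second, the largest share of the maximal Borda score that they can guarantee tends to $1/(m-1)$, which negative plurality already guarantees. In this worst-case sense, nothing is gained by reading more of each ballot than its last entry.

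One might expect the theorem to extend to a veto for every group of substantially more than $n/m$ agents. It does not. For every $n\geq5$ and $m\geq3$, we construct an efficient and anonymous regret-free truth-telling rule under which any group of more than $2n/3$ agents casting the same ballot obtains its favorite. No regret-free truth-telling rule achieves a smaller quota (Theorem \ref{twothirds}). If the group may cast two different ballots with the same top, the quota must exceed $(m-1)n/m$ (Theorem \ref{twoballots}). The construction also determines the pairs $(n,m)$ for which a regret-free truth-telling rule can be both anonymous and neutral.

Our last result holds for all $n\geq2$ and $m\geq 3$ and assumes no symmetry. A regret-free truth-telling rule is either a dictatorship or, at some profile with only two different ballots, elects an alternative that nobody ranks first (Theorem \ref{dictator}).

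\subsection{Related literature}

Regret-free truth-telling originates in matching \citep{fernandez,chen}. In voting, it amounts to immunity to dominating manipulation \citep{conitzer} when agents know only the winner, a case studied by \citet{reijngoud} and \citet{endriss}. The closest paper is \citet{abf}, whose model we adopt. Besides treating the three families above, they show that regret-free truth-telling and strategy-proofness coincide for tops-only rules, and they give characterizations for two alternatives and for two agents with three alternatives. Theorem \ref{main} applies to every rule obtained by their two-stage procedure of choosing a symmetric set of winners and then breaking ties.

\citet{ikeda} studies a related condition, worst-case strategy-proofness. He shows that for $n\geq m$ no scoring rule with fixed-order tie-breaking other than negative plurality satisfies it. He also shows that, with two agents, a rule that satisfies it and always selects one of the two tops is dictatorial. This is the nearest precedent for Theorem \ref{dictator}.

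The link between cautious behavior and vetoes goes back to \citet{moulinprudence} and \citet{barbera}. Invariance conditions like the one that we derive in Proposition \ref{invariance} appear in the latter's study of protective strategies. The fraction $1/m$ is the share needed to block one alternative under the proportional veto principle of \citet{moulinveto}. The quota $(m-1)n/m$ is the classical threshold for a quota game to have a non-empty core at every profile \citep{greenberg,nakamura}. \citet{kondratev} compute majority and veto quotas for many particular rules. Our two-thirds rule combines the elimination step of \citet{coombs} with negative plurality.

The proof of Theorem \ref{main} rests on the observation that agents who rank an alternative last cannot affect whether it wins by reordering the other alternatives. This resembles impartial selection, and our counting step extends the parity argument of \citet{alon} for that problem. Combining an alternating sum with symmetry is an idea of \citet{rivest}.

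Section \ref{prelim} presents the model, and Section \ref{above} derives the invariance property on which all later results rely. Section \ref{symmetric} contains the main theorem and its consequences. Section \ref{majorities} deals with majorities and with dictatorship. Section \ref{summary} collects the results. The longer proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection{Model}

There is a set $N=\{1,\dots,n\}$ of \emph{agents}, with $n\geq2$, and a set $X$ of $m$ \emph{alternatives}. Throughout, $m\geq3$. A \emph{preference} is a strict linear order on $X$, and $\PP$ is the set of all preferences. A \emph{rule} is a function $f:\PP^n\to X$. We do not require it to be onto. Given a profile $P\in\PP^n$ and a permutation $\pi$ of $X$, the profile $\pi P$ is obtained by renaming the alternatives according to $\pi$.

We read preferences \emph{from the bottom up}. A \emph{list} is a sequence of distinct alternatives. A preference \emph{begins with} the list $(z_1,\dots,z_\ell)$ if it ranks $z_1$ last, $z_2$ second to last, and so on. We write $L_x(P_i)$ for the list of all alternatives that $P_i$ ranks below $x$, from the worst upward. This list is empty when $x$ is last, and every preference begins with the empty list. The number of agents who rank $y$ last at $P$ is $b(y,P)$.

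A rule is \emph{anonymous} if permuting the agents never changes the outcome, and \emph{neutral} if $f(\pi P)=\pi(f(P))$ for all $P$ and $\pi$. It is \emph{efficient} if no alternative is ever preferred to the outcome by all agents. It is \emph{dictatorial} if it always selects the top of one fixed agent. A \emph{Condorcet loser} is an alternative to which every other alternative is preferred by a strict majority.

A \emph{symmetric correspondence} $\YY$ assigns a non-empty set $\YY(P)\subseteq X$ to each profile, is invariant under permutations of the agents, and satisfies $\YY(\pi P)=\pi(\YY(P))$. An example is \emph{negative plurality}, which selects the minimizers of $b(\cdot,P)$. We consider three ways in which a single-valued rule can come close to full symmetry. The first two are those used by \citet{abf}.

\begin{definition}
Let $\YY$ be a symmetric correspondence and let $r\geq0$ be an integer. A rule $f$ is
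\begin{enumerate}[(i)]
\item an \textbf{$A$-rule} of $\YY$ if it always selects the first element of $\YY(P)$ in a fixed order $\succ$ on $X$;
\item an \textbf{$N$-rule} of $\YY$ if it always selects the element of $\YY(P)$ that a fixed agent, the tie-breaker, ranks highest;
\item \textbf{$r$-neutral} if, for all $P$ and $\pi$, it selects $\pi(f(P))$ at some profile that differs from $\pi P$ in at most $r$ reports.
\end{enumerate}
\end{definition}

The third notion allows other kinds of tie-breaking. If every member of $\YY(P)$ can always be made the only winner by changing at most $r$ reports, then every selection from $\YY$ is $r$-neutral. A $0$-neutral rule is simply a neutral one.

\subsection{Regret-free truth-telling}

An agent who reports $P_i$ and observes the outcome $x$ learns only that the other reports $P^\star_{-i}$ satisfy $f(P_i,P^\star_{-i})=x$. She does not regret her report if every deviation that might have helped her might also have hurt her.

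\begin{definition}
A rule $f$ is \textbf{regret-free truth-telling} if the following holds for all $i$, $P$ and $P_i'$. Whenever $P_i$ ranks $f(P_i',P_{-i})$ above $f(P)$, there is $P^\star_{-i}$ such that $f(P_i,P^\star_{-i})=f(P)$ and $P_i$ ranks $f(P_i',P^\star_{-i})$ below $f(P)$.
\end{definition}

\section{Changes above the outcome}\label{above}

Call a rule \emph{upper invariant} if $f(P)=x$ implies $f(P_i',P_{-i})=x$ for every $i$ and every $P_i'$ that begins with $L_x(P_i)$. In words, the outcome survives any rearrangement of the winner and the alternatives above it.

\begin{proposition}\label{invariance}
Every regret-free truth-telling rule is upper invariant.
\end{proposition}

\begin{proof}
Let $f(P)=x$ and let $P_i'$ begin with $L=L_x(P_i)$. We use induction on the length of $L$. Take any $P^\star_{-i}$ with $f(P_i,P^\star_{-i})=x$, and let $z=f(P_i',P^\star_{-i})$. Suppose that $z$ belongs to $L$, which cannot happen if $L$ is empty. Then $L_z(P_i')$ is a proper initial segment of $L$, and $P_i$ begins with it. The induction hypothesis gives $f(P_i,P^\star_{-i})=z$, a contradiction.

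Thus $P_i'$ yields an outcome worse than $x$ at no subprofile consistent with the observation of $x$. By regret-free truth-telling, it cannot yield a better one at $P_{-i}$. Hence $f(P_i',P_{-i})=x$.
\end{proof}

Applied to one agent at a time, upper invariance extends to changes by several agents. In particular, the agents who rank the winner last can all change their reports arbitrarily without affecting the outcome.

\begin{remark}
Upper invariance implies the monotonicity condition under which \citet{abf} rule out Condorcet consistency. That hypothesis can therefore be dropped from their theorem.
\end{remark}

\section{Symmetric rules in large electorates}\label{symmetric}

\subsection{When last places decide}

Let $h$ be $n/m$ rounded up to a multiple of $(m-1)!$, that is,
\[
h=(m-1)!\left\lceil \frac{n}{m!}\right\rceil,\qquad\text{so that}\qquad \frac nm\leq h<\frac nm+(m-1)!.
\]

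\begin{theorem}\label{main}
Let $f$ be regret-free truth-telling, and let $P\in\PP^n$ and $x\in X$.
\begin{enumerate}[(i)]
\item If $f$ is an $A$-rule of $\YY$ and $b(y,P)\geq h$ for each $y\neq x$, then $x\in\YY(P)$.
\item If $f$ is an $N$-rule of $\YY$, some agent ranks $x$ first, and $b(y,P)\geq h+m$ for each $y\neq x$, then $x\in\YY(P)$.
\item If $f$ is anonymous and $r$-neutral, and $b(y,P)\geq h+(m-1)r$ for each $y\neq x$, then $f(P)=x$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{proofmain}.
\end{proof}

We explain the idea for an $A$-rule with $X=\{x,y,z\}$ and $n$ a multiple of six, where $x$ is first in the tie-breaking order. If all six preferences are equally frequent, all alternatives tie and $x$ is elected. Call the agents who rank $y$ last the $y$-group, and define the $z$-group in the same way. To \emph{cut} a group is to have all its members rank $x$ second to last. We must show that $x$ still wins when both groups are cut. By Proposition \ref{invariance}, cutting the $y$-group cannot affect whether $y$ wins, and likewise for $z$.

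Suppose that $x$ loses when only the $y$-group is cut. The new winner must be $z$. By symmetry, $x$ also loses when only the $z$-group is cut, and the winner is then $y$. But now both $y$ and $z$ win when both groups are cut, which is absurd. So $x$ survives each single cut. If $y$ won after both cuts, it would also win after the cut of the $z$-group alone, and we have just seen that it does not. The same applies to $z$, so $x$ wins.

With $m$ alternatives there are $2^{m-1}$ sets of groups that can be cut. Give each set a sign according to the parity of its size. The sets at which a given rival wins cancel in pairs, so the signs of the sets at which $x$ wins add up to zero. By symmetry and upper invariance, the latter are all the sets up to a certain size, and the signs of such a family add up to zero only if it contains every set. In parts (ii) and (iii) the symmetry is imperfect, and the additional last places compensate for this.

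\begin{remark}
The term $n/m$ cannot be lowered. The $A$-rules of negative plurality are regret-free truth-telling for $n\geq m-1$ \citep{abf}. If each rival of $x$ has exactly $\lceil n/m\rceil-1$ last places, then $x$ is not a negative plurality winner.
\end{remark}

\subsection{Condorcet losers and welfare}

\begin{corollary}\label{loser}
\leavevmode
\begin{enumerate}[(i)]
\item If $n\geq(m-1)^2(m-1)!$, every regret-free truth-telling $A$-rule selects, at some profile, an alternative that all agents rank second to last.
\item Fix $m$ and $r$. For all sufficiently large $n$, every regret-free truth-telling rule that is an $A$-rule, an $N$-rule, or anonymous and $r$-neutral selects a Condorcet loser at some profile.
\end{enumerate}
\end{corollary}

\begin{proof}
For an $A$-rule, let $x$ be first in the tie-breaking order. In the other cases, let $x$ be any alternative.

(i) Put $k=\lceil n/m!\rceil$. If $k\leq m-1$, then $(m-1)h\leq(m-1)^2(m-1)!\leq n$. If $k\geq m$, then $(m-1)k\leq m(k-1)$, so $(m-1)h\leq m!\,(k-1)<n$. We can therefore give each rival of $x$ at least $h$ last places while everybody ranks $x$ second to last. Theorem \ref{main}(i) applies.

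(ii) Let $H$ be the threshold in the relevant part of Theorem \ref{main}. For large $n$ we have $(m-1)H<n$ and $H+1<n/2$. If $f$ is an $N$-rule, let the tie-breaker rank $x$ first. For each $y\neq x$, let $H$ other agents begin with $(y,x)$, and let everybody else rank $x$ last. Then $f$ selects $x$, although for each $y\neq x$ at most $H+1$ agents prefer $x$ to $y$.
\end{proof}

The bound in part (i) is $8$ agents for three alternatives, $54$ for four, and $384$ for five.

To measure the loss of welfare, let $B(y,P)=\sum_{i\in N}|L_y(P_i)|$ be the Borda score of $y$. The \emph{Borda guarantee} of a rule is
\[
\gamma(f)=\min_{P\in\PP^n}\ \frac{B(f(P),P)}{\max_{y\in X}B(y,P)}.
\]

\begin{corollary}\label{welfare}
Fix $m$ and $r$. Every regret-free truth-telling rule that is an $A$-rule, an $N$-rule, or anonymous and $r$-neutral satisfies
\[
\gamma(f)\leq\frac1{m-1}+O(1/n),
\]
where the constant depends only on $m$ and $r$. Every selection from negative plurality satisfies $\gamma(f)\geq1/(m-1)$.
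\end{corollary}

\begin{proof}
Fix $w\neq x$. In the profile used for Corollary \ref{loser}(ii), we may place $w$ first for everybody except the $H$ agents who begin with $(w,x)$ and the tie-breaker, if there is one. Then $B(x,P)\leq(m-1)(H+1)$ and $B(w,P)\geq(m-1)(n-H-1)$. The upper bound follows because $H=n/m+O(1)$.

If instead $x$ is a negative plurality winner at an arbitrary profile $P$, then for every $w$,
\[
B(w,P)\leq(m-1)(n-b(w,P))\leq(m-1)(n-b(x,P))\leq(m-1)B(x,P).\qedhere
\]
\end{proof}

Some symmetry among the alternatives is needed for Corollary \ref{loser}. Anonymity alone is not enough, as the next example shows.

\begin{example}\label{halving}\normalfont
Let $n\geq3$ be odd, and let the alternatives be the leaves of a complete binary tree of depth $j\geq2$. Start at the root. At each node, discard the half of the remaining leaves that contains the worst remaining alternative of a majority. This rule is anonymous. The winner beats its sibling by a majority, so it is never a Condorcet loser. Its Borda score exceeds $jn/2\geq n$, so some agent ranks it above second to last.

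To see that the rule is regret-free truth-telling, suppose that a deviation by agent $i$ changes the outcome from $x$, and consider the first node at which the decision changes. There, her true worst alternative $a$ lies in the half opposite to $x$, and her reported worst lies in the half of $x$. Let the other agents unanimously lead the procedure to this node, split evenly at it, and unanimously lead it to $x$ within one half and to $a$ within the other. Then the truth yields $x$ and the deviation yields $a$, which is worse.
\end{example}

\section{The power of majorities}\label{majorities}

In Theorem \ref{main}, $m-1$ groups of about $n/m$ agents each eliminate their worst alternatives when they act at the same time. We now show that a single group of that size need not have such power.

\subsection{Majorities with one ballot}

\begin{definition}
A rule \textbf{obeys} a non-empty coalition $S\subseteq N$ if, whenever all members of $S$ report the same preference, it selects the top of that preference.
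\end{definition}

\begin{definition}
Let $q=\lfloor 2n/3\rfloor+1$. The \textbf{two-thirds correspondence} $\TT$ starts from $A=X$ and proceeds as follows while $|A|\geq2$. For $y\in A$, let the count $c(y)$ be the number of agents whose worst alternative in $A$ is $y$.
\begin{enumerate}[(1)]
\item If $|A|\geq3$ and some $y\in A$ satisfies $c(y)+c(z)\geq q$ for all $z\in A\setminus\{y\}$, delete $y$ and repeat.
\item Otherwise, if the counts are not all equal, keep only the alternatives with the smallest count and repeat.
\item Otherwise, stop.
\end{enumerate}
The final set $A$ is $\TT(P)$.
\end{definition}

Suppose that $y$ qualifies for deletion in step (1). For each $z\in A\setminus\{y\}$, the inequality for a third alternative gives $c(z)\leq n-q$. Hence
\begin{equation}\label{heavy}
c(y)>n/3>c(z)\quad\text{for all }z\in A\setminus\{y\}.
\end{equation}
So at most one alternative qualifies, and $\TT$ is a well-defined symmetric correspondence.

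\begin{theorem}\label{twothirds}
\leavevmode
\begin{enumerate}[(i)]
\item If $n\geq5$, every $A$-rule of $\TT$ is regret-free truth-telling, anonymous and efficient, and it obeys every coalition of more than $2n/3$ agents.
\item If a regret-free truth-telling rule obeys every coalition of size $s$, where $1\leq s\leq n$, then $s>2n/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{prooftwothirds}.
\end{proof}

The reason for the sum $c(y)+c(z)$ in step (1) is as follows. Agents whose worst remaining alternative is $z$ could pretend that it is $y$. If this triggered the deletion of $y$, the other opponents of $y$ might be counted against $z$ next, and upper invariance would fail. The procedure therefore settles on $z$ only when the opponents of $z$ could not have brought any other count up to $q$.

Under an $A$-rule of $\TT$, an alternative can win although $\lceil n/3\rceil-1$ agents rank it last, however large $m$ is. Part (i) also provides an anonymous and efficient regret-free truth-telling rule for all $n\geq5$ and all $m$. By contrast, \citet{abf} show that maxmin with a fixed tie-breaking order is regret-free truth-telling only if $n\geq m-1$ or $n$ divides $m-1$.

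\begin{corollary}\label{exist}
An anonymous, neutral and regret-free truth-telling rule exists if and only if every prime factor of $n$ exceeds $m$.
\end{corollary}

\begin{proof}
If every prime factor of $n$ exceeds $m$, then $n\geq5$. The size of $\TT(P)$ is at most $m$ and divides $n$, since the final counts are equal. So $\TT$ is single-valued, and Theorem \ref{twothirds}(i) applies.

Conversely, let $f$ be such a rule and let a prime $p\leq m$ divide $n$. Let all agents begin with the same list of $m-p$ alternatives, and let the $p$ cyclic shifts of an ordering of the other alternatives be equally frequent. By anonymity and neutrality, the outcome $z$ at this profile $P$ is fixed by the cyclic permutation, so it belongs to the common list. Let $\pi$ exchange $z$ with an alternative outside that list. Upper invariance gives $f(\pi P)=z$, while neutrality gives $f(\pi P)=\pi(z)\neq z$.
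\end{proof}

This is the condition of \citet{moulinbook} for the existence of an anonymous, neutral and efficient rule. Adding regret-free truth-telling to these three requirements therefore excludes no further pair $(n,m)$.

\subsection{Majorities with two ballots}

The quota in Theorem \ref{twothirds} does not depend on $m$. This is no longer possible once the majority is allowed to split into two factions with the same favorite.

\begin{theorem}\label{twoballots}
Let $f$ be regret-free truth-telling and let $1\leq s\leq n$. Suppose that, for each $x$, the rule selects $x$ whenever some $s$ agents all rank $x$ first and report at most two different preferences among them. Then $s>(m-1)n/m$.
\end{theorem}

\begin{proof}
See Appendix \ref{prooftwoballots}.
\end{proof}

The proof places the alternatives on a line and considers two parties with opposite rankings. When at most $n-s$ agents switch parties, the outcome advances by at most one position. If $s$ is too small, it cannot cross the line in time.

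\subsection{Rules that always select a favorite}

Many rules used in practice, such as plurality and its runoff variants, elect an alternative that somebody ranks first. For regret-free truth-telling rules, even a weak form of this property leads back to dictatorship.

\begin{theorem}\label{dictator}
A regret-free truth-telling rule selects the top of some agent at every profile with at most two different preferences if and only if it is dictatorial.
\end{theorem}

\begin{proof}
See Appendix \ref{proofdictator}.
\end{proof}

The property forces the rule to obey one side of every division of the agents into two camps. The argument behind Theorem \ref{twothirds}(ii) then shows that a smallest obeyed coalition has a single member.

\section{Summary}\label{summary}

Table \ref{results} lists the results. Two questions remain open. We do not know whether the additive term $(m-1)!$ in Theorem \ref{main} can be replaced by a polynomial in $m$. Nor do we know the best Borda guarantee among anonymous regret-free truth-telling rules that, like the one in Example \ref{halving}, treat the alternatives asymmetrically.

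\begin{table}[ht]
\centering\small
\begin{tabular}{|p{4.9cm}|p{6.5cm}|l|}
\hline
Further assumptions & Conclusion & Result\\ \hline\hline
$A$-rule & $x$ is among the winners if each rival has at least $h$ last places & Th.~\ref{main}\\ \hline
$A$-rule, $N$-rule, or anonymous and $r$-neutral; $m,r$ fixed; $n$ large & Sometimes elects a Condorcet loser; Borda guarantee at most $\frac1{m-1}+O(1/n)$ & Cor.~\ref{loser}, \ref{welfare}\\ \hline
Obeys all coalitions of size $s$; $n\geq5$ & Exists $\iff s>2n/3$ & Th.~\ref{twothirds}\\ \hline
Anonymous and neutral & Exists $\iff$ all prime factors of $n$ exceed $m$ & Cor.~\ref{exist}\\ \hline
Elects the common top of any $s$ agents with at most two ballots & Exists only if $s>(m-1)n/m$ & Th.~\ref{twoballots}\\ \hline
Always elects some agent's top & Dictatorial & Th.~\ref{dictator}\\ \hline
\end{tabular}
\caption{\emph{Results for regret-free truth-telling rules with $m\geq3$.}}\label{results}
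\end{table}

\appendix

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

Fix an alternative $x$, let $Z=X\setminus\{x\}$, and let $g$ be an anonymous and upper invariant rule for $n\geq1$ agents.

A \emph{pattern} is a finite multiset of non-empty lists of elements of $Z$. We write $C+C'$ for the sum of two multisets and $kC$ for the sum of $k$ copies of $C$. A profile \emph{contains} $C$ if the members of $C$ can be assigned to distinct agents so that the report of each of these agents begins with her list. A pattern is \emph{winning} if $g$ selects $x$ at every profile that contains it. A pattern with more than $n$ members is vacuously winning. Adding members to a winning pattern, or lengthening its lists, gives a winning pattern.

Let $C(P)$ be the pattern formed by the non-empty lists $L_x(P_i)$, $i\in N$. By anonymity and upper invariance,
\begin{equation}\label{certificate}
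g(P)=x\iff C(P)\text{ is winning}.
\end{equation}
Let $E$ be the pattern that has one copy of the one-element list $(z)$ for each $z\in Z$.

\begin{lemma}\label{replace}
If $C+\{L\}$ is winning, then so is $C+E$.
\end{lemma}

\begin{proof}
Suppose that $P$ contains $C+E$ and $g(P)=z\neq x$. The agent assigned to the member $(z)$ of $E$ ranks $z$ last. Let her switch to a preference that begins with $L$. The outcome is still $z$ by upper invariance, yet the new profile contains $C+\{L\}$. This is a contradiction.
\end{proof}

\begin{lemma}\label{key}
Let $r\geq0$ be an integer, and suppose that
\begin{equation}\label{S}
C(\pi P)+rE\text{ is winning whenever }\pi(g(P))=x.
\end{equation}
Then $(h+(m-1)r)E$ is winning.
\end{lemma}

\begin{proof}
We may assume that $(m-1)(h+(m-1)r)\leq n$, since otherwise the conclusion is vacuous. Put $k=\lceil n/m!\rceil$.

Let $U$ be the pattern with one member $L_x(\sigma)$ for each $\sigma\in\PP$ that does not rank $x$ last. For each $z\in Z$, exactly $(m-1)!$ members of $U$ start with $z$. For $T\subseteq Z$, obtain $U_T$ from $U$ by cutting each list that starts with an element of $T$ down to its first entry. Then $U_\emptyset=U$ and $kU_Z=hE$. A permutation $\pi$ that fixes $x$ maps $U_T$ to $U_{\pi(T)}$.

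For $j=0,\dots,m-2$, define
\[
C_{T,j}=kU_T+(j+1)rE,\qquad \FF_j=\{T\subseteq Z:\ C_{T,j}\text{ is winning}\}.
\]
Each $\FF_j$ is closed under taking subsets, and $\FF_j\subseteq\FF_{j+1}$ for $j\leq m-3$.

The pattern $C_{T,j}$ has $(m-1)(h+(j+1)r)\leq n$ members. For each $j$, fix an assignment of the members of $C_{\emptyset,j}$ to distinct agents, and define a profile $Q^{T,j}$ as follows. Each assigned agent begins with her list, cut as in $C_{T,j}$, ranks $x$ immediately above it, and ranks the remaining alternatives in a fixed order. Every other agent reports a fixed preference with $x$ last. Then $C(Q^{T,j})=C_{T,j}$. By \eqref{certificate}, $g(Q^{T,j})=x$ if and only if $T\in\FF_j$.

\medskip
\noindent\textbf{Claim 1: $\emptyset\in\FF_0$.}
Since $n\leq k\,m!$, there is a profile $P$ at which no preference is reported more than $k$ times. Choose $\pi$ with $\pi(g(P))=x$. No preference occurs more than $k$ times in $\pi P$ either, so $C(\pi P)$ is a submultiset of $kU$. By \eqref{S}, $kU+rE$ is winning.

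\medskip
\noindent\textbf{Claim 2: if $j\leq m-3$, $T\in\FF_j$ and $|T'|=|T|$, then $T'\in\FF_{j+1}$.}
Choose $\pi$ that fixes $x$ and maps $T$ to $T'$. We have $g(Q^{T,j})=x$ and $C(\pi Q^{T,j})=C_{T',j}$. By \eqref{S}, the pattern $C_{T',j}+rE=C_{T',j+1}$ is winning.

\medskip
\noindent\textbf{Claim 3: $\sum_{T\in\FF_j}(-1)^{|T|}=0$ for each $j$.}
Let $z\in Z$ and $T\subseteq Z\setminus\{z\}$. The profiles $Q^{T,j}$ and $Q^{T\cup\{z\},j}$ differ only in the reports of agents who rank $z$ last in both. By upper invariance, $z$ is selected at one of them if and only if it is selected at the other. Pairing $T$ with $T\cup\{z\}$ gives
\[
\sum_{T:\ g(Q^{T,j})=z}(-1)^{|T|}=0\qquad\text{for each }z\in Z.
\]
Subtracting these $m-1$ equations from $\sum_{T\subseteq Z}(-1)^{|T|}=0$ proves the claim.

\medskip
We now show by induction that $\FF_j$ contains all sets of size at most $j$ and at least one set of size $j+1$. By Claim 1, the first assertion holds for $j=0$. Suppose that it holds for some $j\leq m-2$. Since
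\[
\sum_{T\subseteq Z,\ |T|\leq j}(-1)^{|T|}=\sum_{\ell=0}^{j}(-1)^\ell\binom{m-1}{\ell}=(-1)^j\binom{m-2}{j}\neq0,
\]
Claim 3 shows that $\FF_j$ contains a larger set, and hence a set of size $j+1$. If $j\leq m-3$, Claim 2 then gives the first assertion for $j+1$.

For $j=m-2$ we obtain $Z\in\FF_{m-2}$. This says that $hE+(m-1)rE$ is winning.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem \ref{main}.} By Proposition \ref{invariance}, $f$ is upper invariant. We verify \eqref{S} in each of the three cases.

\medskip
\noindent\textbf{Part (i).} Take $g=f$. Since $\YY$ is neutral, it suffices to prove the statement when $x$ is first in the order $\succ$. Then $f$ selects $x$ exactly when $x$ is among the winners. If $\pi(f(Q))=x$ for a profile $Q$, then $x\in\YY(\pi Q)$, so $f(\pi Q)=x$. By \eqref{certificate}, condition \eqref{S} holds with $r=0$. By Lemma \ref{key}, $hE$ is winning, and $P$ contains it.

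\medskip
\noindent\textbf{Part (ii).} Let agent 1 be the tie-breaker. Since $\YY$ is anonymous, we may assume that $\sigma=P_1$ ranks $x$ first. Let $g=f(\sigma,\cdot)$. This is an anonymous and upper invariant rule for the other $n-1$ agents. We show that it satisfies \eqref{S} with $r=1$.

Let $Q\in\PP^{n-1}$ and $\pi(g(Q))=x$. As $f$ is neutral, $f(\pi\sigma,\pi Q)=x$. The rule $f(\pi\sigma,\cdot)$ is also anonymous and upper invariant. Hence $f$ selects $x$ whenever agent 1 reports $\pi\sigma$ and the other reports contain $C(\pi Q)$.

Now let $Q'$ contain $C(\pi Q)+E$, and suppose that $g(Q')=z\neq x$. Let $i$ be the agent assigned to the member $(z)$ of $E$, and obtain $Q''$ by changing her report to $\pi\sigma$. By upper invariance, $g(Q'')=z$. Exchange the reports of agents 1 and $i$ in $(\sigma,Q'')$. By the previous paragraph, $f$ selects $x$ at the resulting profile. Anonymity of $\YY$ gives $x\in\YY(\sigma,Q'')$. Since $\sigma$ ranks $x$ first, $g(Q'')=x$, a contradiction.

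The value of $h$ for $n-1$ agents is at most its value for $n$ agents. So Lemma \ref{key} shows that $(h+m-1)E$ is winning for $g$. The subprofile $P_{-1}$ contains this pattern, and therefore $x=f(P)\in\YY(P)$.

\medskip
\noindent\textbf{Part (iii).} Take $g=f$, and let $\pi(f(Q))=x$. There is a profile $Q'$ with $f(Q')=x$ that differs from $\pi Q$ in at most $r$ reports. By \eqref{certificate}, $C(\pi Q)$ becomes winning after the addition of at most $r$ lists. Applying Lemma \ref{replace} to each of them in turn yields \eqref{S}. By Lemma \ref{key}, $(h+(m-1)r)E$ is winning, and $P$ contains it. \hfill$\square$

\subsection{Proof of Theorem \ref{twothirds}}\label{prooftwothirds}

\noindent\textbf{Part (i).} Let $n\geq5$ and put $d=n-q$. Then $d\geq1$ and
\begin{equation}\label{gap}
q-1>d+1.
\end{equation}
Indeed, \eqref{gap} says that $2q>n+2$. This holds for $n=5$, where $q=4$, and follows from $2q>4n/3$ for $n\geq6$. Let $f$ be an $A$-rule of $\TT$. It is anonymous because $\TT$ is.

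\medskip
\noindent\emph{Obedience.} Suppose that at least $q$ agents report the same preference. While $|A|\geq3$, step (1) deletes their worst remaining alternative. When $|A|=2$, step (2) keeps their top, because $q>n/2$.

\medskip
\noindent\emph{Efficiency.} Suppose that $x\in\TT(P)$ and all agents prefer $y$ to $x$. As long as both are present, $c(y)=0$. So $y$ survives step (2), and by \eqref{heavy} it survives step (1). Both alternatives are therefore in the final set. But there the counts are equal and add up to $n$, which contradicts $c(y)=0$.

\medskip
\noindent\emph{Upper invariance.} Let $x\in\TT(P)$, let $P_i'$ begin with $L_x(P_i)$, and put $P'=(P_i',P_{-i})$. It suffices to show that $\TT(P')$ equals $\TT(P)$ or $\{x\}$.

Consider a set $A$ with $|A|\geq2$ that is reached under both profiles, and let $c$ and $c'$ be the respective counts. We have $x\in A$. If the worst element of $A$ under $P_i$ is not $x$, it belongs to $L_x(P_i)$ and is also the worst under $P_i'$. So either $c'=c$, in which case the same step is taken, or $c'$ arises from $c$ by moving one unit from $x$ to another alternative. In the latter situation there are two cases.

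\begin{enumerate}
\item \textbf{Step (2) or (3) is taken under $P$.} Then $x$ minimizes $c$, so it is the unique minimizer of $c'$. If $|A|\geq3$, no alternative qualifies for step (1) under $c$, and the minimality of $c(x)$ gives
\[
c'(y)+c'(x)\leq c(y)+c(x)<q\quad\text{for all }y\in A\setminus\{x\}.
\]
So no alternative qualifies under $c'$ either. Step (2) gives $\TT(P')=\{x\}$.

\item \textbf{Step (1) deletes $y\neq x$ under $P$.} If $y$ also qualifies under $c'$, both runs pass to $A\setminus\{y\}$. Suppose that it does not. Since $c'(y)\geq c(y)>n/3$, no other alternative qualifies, by \eqref{heavy}. Only the count of $x$ has fallen, so
\[
c'(y)+c'(x)<q\leq c'(y)+c'(z)\quad\text{for all }z\in A\setminus\{x,y\}.
\]
Moreover, $c'(x)<n/3<c'(y)$. Thus $x$ is the unique minimizer of $c'$, and $\TT(P')=\{x\}$.
\end{enumerate}
So the two runs agree throughout unless the second ends at $\{x\}$.

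\medskip
\noindent\emph{Regret-free truth-telling.} Let $f(P)=x\neq f(P_i',P_{-i})$ and $L=L_x(P_i)$. By upper invariance, $P_i'$ does not begin with $L$. We construct reports for the other agents at which $P_i$ yields $x$ and $P_i'$ yields a member $a$ of $L$.

Let $D\subseteq X$ with $|D|\geq2$. If the other $n-1\geq q$ agents all begin with the same ordering of $X\setminus D$, then step (1) reduces $X$ to $D$, whatever $i$ reports. So it is enough to choose $D$ and the rankings of $D$ by the other agents. There are two cases.

\begin{enumerate}
\item \textbf{$P_i'$ ranks some member $a$ of $L$ above $x$.} Take $D=\{a,x\}$. The outcome now depends only on the number of agents who rank $a$ below $x$. It is $a$ when this number is $0$ and $x$ when it is $n$. Choose $\ell\in\{0,\dots,n-1\}$ such that the outcome is $a$ at $\ell$ and $x$ at $\ell+1$, and let exactly $\ell$ other agents rank $a$ below $x$. Then $P_i$ yields $x$ and $P_i'$ yields $a$.

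\item \textbf{$P_i'$ ranks all members of $L$ below $x$.} Consider the lowest position at which $P_i$ and $P_i'$ differ, and let $a$ and $a'$ be their respective entries there. Then $a$ belongs to $L$. Since $P_i'$ ranks $a'$ below $a$ and $a$ below $x$, we have $a'\neq x$. Take $D=\{a,a',x\}$. The worst element of $D$ is $a$ under $P_i$ and $a'$ under $P_i'$. Let $d$ other agents rank $D$ as $(a,x,a')$ and the remaining $q-1$ as $(a',x,a)$, from the bottom up.

Under $P_i$, the counts of $a$, $a'$ and $x$ are $d+1$, $q-1$ and $0$. By \eqref{gap}, step (1) does not apply, and step (2) selects $x$. Under $P_i'$, the count of $a'$ is $q$, so $a'$ is deleted. After that, the count of $x$ is $q-1$ and the count of $a$ is $d+1$. By \eqref{gap}, $a$ is selected.
\end{enumerate}

\noindent\textbf{Part (ii).} We first prove a statement about arbitrary coalitions.

\begin{lemma}\label{three}
Let $f$ be upper invariant, and let $N$ be the disjoint union of $G_1,G_2,G_3$, some of which may be empty. Then $f$ does not obey all three coalitions $N\setminus G_1$, $N\setminus G_2$ and $N\setminus G_3$.
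\end{lemma}

\begin{proof}
Suppose that it does. Then it also obeys $N$. Fix distinct alternatives $z_1,z_2,z_3$, and read indices modulo 3. Let $\sigma_j$ begin with a fixed ordering of $X\setminus\{z_1,z_2,z_3\}$ and continue upward with $z_j,z_{j+1},z_{j+2}$. Let the members of $G_j$ report $\sigma_j$.

If the outcome is none of $z_1,z_2,z_3$, it is unchanged when everybody switches to $\sigma_1$. This contradicts obedience to $N$. If the outcome is $z_j$, it is unchanged when $G_j$ switches to $\sigma_{j+2}$. But then all of $N\setminus G_{j+1}$ report $\sigma_{j+2}$, whose top is $z_{j+1}$. This is again a contradiction.
\end{proof}

If $s\leq2n/3$, then $3(n-s)\geq n$. So $N$ splits into three sets of size at most $n-s$, and each of their complements has at least $s$ members. A superset of an obeyed coalition is obeyed, so Proposition \ref{invariance} and Lemma \ref{three} give a contradiction. \hfill$\square$

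\subsection{Proof of Theorem \ref{twoballots}}\label{prooftwoballots}

Suppose that $s\leq(m-1)n/m$. Split $N$ into sets $G_1,\dots,G_m$, possibly empty, each of size at most $n-s$. Write $X=\{z_1,\dots,z_m\}$, and put $\varphi(P)=\ell$ when $f(P)=z_\ell$. Let $u=(z_1,\dots,z_m)$ and $w=(z_m,\dots,z_1)$ be preferences, written from the bottom up. Let $P^j$ be the profile at which $G_1,\dots,G_j$ report $u$ and everybody else reports $w$. By hypothesis, $\varphi(P^1)=1$ and $\varphi(P^{m-1})=m$.

We claim that, for $2\leq j\leq m-1$,
\begin{equation}\label{step}
\varphi(P^j)\leq j\quad\text{or}\quad\varphi(P^{j-1})\geq j.
\end{equation}
By induction, \eqref{step} gives $\varphi(P^j)\leq j$ for all $1\leq j\leq m-1$, which contradicts $\varphi(P^{m-1})=m$.

To prove \eqref{step}, choose preferences $u'$ and $w'$ with top $z_j$ such that $u'$ begins with $(z_1,\dots,z_{j-1})$ and $w'$ begins with $(z_m,\dots,z_{j+1})$. By upper invariance, switching between $u$ and $u'$ does not affect whether $z_\ell$ wins for $\ell<j$. Likewise, switching between $w$ and $w'$ does not affect whether $z_\ell$ wins for $\ell>j$. Let $Q$ be a profile at which $G_1,\dots,G_{j-1}$ report $u$, the members of $G_j$ rank $z_j$ last, and $G_{j+1},\dots,G_m$ report $w$.

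Suppose first that $\varphi(Q)\leq j$. Obtain $Q'$ by letting $G_{j+1},\dots,G_m$ switch to $w'$. Then $\varphi(Q')\leq j$. If $\varphi(Q')<j$, the outcome would be unchanged when $G_1,\dots,G_{j-1}$ switch to $u'$. But then all of $N\setminus G_j$ would report $u'$ or $w'$, and the hypothesis would require the outcome $z_j$. So $f(Q')=z_j$. The members of $G_j$ rank $z_j$ last, so it remains the outcome when they switch to $u$. Changing $w'$ back to $w$ now gives $P^j$, and hence $\varphi(P^j)\leq j$.

If $\varphi(Q)\geq j$, the same argument with the roles of $u$ and $w$ exchanged gives $\varphi(P^{j-1})\geq j$. \hfill$\square$

\subsection{Proof of Theorem \ref{dictator}}\label{proofdictator}

A dictatorship has the stated property. Conversely, let $f$ be regret-free truth-telling and have the property. Then $f$ obeys $N$. Say that a coalition \emph{enforces} $\sigma\in\PP$ if $f$ selects the top of $\sigma$ whenever all its members report $\sigma$.

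Let $S$ and $T=N\setminus S$ be non-empty, let $\sigma\in\PP$, and let $\bar\sigma$ be the reverse of $\sigma$. When $S$ reports $\sigma$ and $T$ reports $\bar\sigma$, the outcome is the top of one coalition and the bottom of the other. By upper invariance, the latter coalition cannot change it. Therefore,
\begin{equation}\label{either}
\text{for each }\sigma,\quad S\text{ enforces }\sigma\quad\text{or}\quad T\text{ enforces }\bar\sigma.
\end{equation}

Suppose that each of $S$ and $T$ enforces some preference. A preference enforced by $S$ and one enforced by $T$ must have the same top. So all preferences enforced by either coalition have a common top $a$. This contradicts \eqref{either} for a preference $\sigma$ that ranks $a$ neither first nor last. Thus one of the two coalitions enforces nothing, and by \eqref{either} the other enforces every preference. That is, $f$ obeys $S$ or $N\setminus S$.

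Now let $S$ be a smallest obeyed coalition, and let $i\in S$. If $|S|\geq2$, then $f$ obeys neither $\{i\}$ nor $S\setminus\{i\}$, so it obeys their complements. It also obeys the complement of $N\setminus S$. This contradicts Lemma \ref{three} for the sets $\{i\}$, $S\setminus\{i\}$ and $N\setminus S$. Hence $S=\{i\}$, and $i$ is a dictator. \hfill$\square$

\end{document}
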